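# Tight Additive Bounds for Fair Rank Aggregation under the Spearman Footrule

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair rank aggregation combines $n$ rankings of $d$ candidates into one ranking whose top $k$ positions meet quotas for $g$ disjoint groups. For the Spearman footrule, Chakraborty, Mazumdar, Saha and Yan (ICML'26) showed that a linear program (LP) finds an optimal fair top-$k$ list, and they gave a 2-approximation for full rankings. We determine how far their methods extend.

First, the worst-case additive integrality gap of the corresponding LP for full rankings is $\Theta(nd\sqrt{\log g})$, for $n\ge2$ and all sufficiently large $g\le d$. Second, the LP can be rounded in deterministic polynomial time, with no quota violation, to additive error $O(nd\sqrt{\log d})$. The previous bound for arbitrarily many groups was $\varepsilon nd^2$ for fixed $\varepsilon>0$. When the number of groups is unbounded, our error is optimal up to a constant factor for every fixed $n\ge 2$, unless P = NP. Finally, the worst-case ratio of each of their two algorithms is exactly 2, while that of the better of the two is exactly $3/2$.

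## 1 Introduction

A committee that merges its members' rankings must often also guarantee that each group of candidates is represented near the top. The *fair rank aggregation* problem [WISR22, CDKS22] asks for a ranking that meets lower and upper group quotas in its first $k$ positions and has the least total distance to the inputs. We measure distance by the *Spearman footrule*, the total displacement of the candidates. Without quotas, this is an assignment problem, and its LP relaxation is exact [DKNS01].

Chakraborty, Mazumdar, Saha and Yan [CMSY26] proved that the LP stays exact under quotas if only the top $k$ positions are to be filled. For full rankings, they fill one side of position $k$ by such an LP and then complete the other side optimally. Either order gives a 2-approximation. The better of the two outputs was within a few percent of the optimum in their experiments, and they asked for a better guarantee and a sharper analysis.

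Chakraborty, Le and Yan [CLY26] later showed that the LP for full rankings is not integral, and that the problem is NP-hard when the number of groups is unbounded. For that case they achieved additive error $\varepsilon nd^2$ in time $d^{O(1/\varepsilon)}\mathrm{poly}(n,d)$. This leaves two questions. How much does the LP lose when the positions below $k$ must also be filled? Can another efficient method lose less?

**Our Contribution.** We answer both questions up to constant factors.

**Theorem 1.1 (Informal).** *For $n\ge 2$ and all sufficiently large $g\le d$, the largest additive integrality gap of the LP, over instances with $n$ rankings, $d$ candidates and at most $g$ groups, is $\Theta(nd\sqrt{\log g})$.*

The upper bound uses a topological argument and does not give an efficient rounding. With $d$ in place of $g$, it becomes algorithmic and has a matching hardness result.

**Theorem 1.2 (Informal).** *A fair ranking of cost $\mathrm{OPT}+O(nd\sqrt{\log d})$ can be found in deterministic polynomial time. There is a constant $\delta>0$ such that, for every fixed $n\ge2$ and an unbounded number of groups, achieving cost $\mathrm{OPT}+\delta nd\sqrt{\log d}$ is NP-hard.*

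The case $n=1$ is solvable in polynomial time [CSV18], so the range of $n$ is best possible. For $n=2$ the unconstrained problem is trivial, because either input is optimal. Even so, we show that it is NP-hard to tell whether fairness costs nothing or costs $\Omega(d\sqrt{\log d})$.

Both lower bounds come from one construction. We show that two rankings can encode a problem of balancing prefix sums. We then place copies of a set-splitting instance at $h$ different scales. If the instance is far from satisfiable, every scale creates an error. Suitable sums of these errors form a martingale, so they cannot cancel, and their total has order $\sqrt h$.

Our last result settles the worst-case analysis of the algorithms in [CMSY26].

**Theorem 1.3 (Informal).** *Each of the two algorithms of [CMSY26] for full rankings has worst-case ratio exactly 2. Returning the better of their outputs has worst-case ratio exactly $3/2$.*

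**Related Works.** The first guarantee for the problem was a 3-approximation [WISR22, CDKS22]. The closest work to ours is [CLY26]. It also gives a randomized exact algorithm for constant $g$, and its algorithms allow partial input lists and several constrained prefixes, which we do not consider. Its hardness theorem concerns exact optimization and states no bound on $n$. Ando and Yokoi [AY26] proved NP-hardness for every fixed $n\ge2$ under the Kendall-tau distance with a partition matroid constraint.

Our techniques draw on discrepancy theory. Rounding in phases while preserving sums over short batches is due to Bohus [Boh90]. Building on [NN11], Franks [Fra18] showed that $\sqrt{\log d}$ is the worst-case order of the root-mean-squared discrepancy of six permutations of $d$ elements. Amplifying set splitting to obtain tight hardness goes back to [CNN11], and Haar-type matrices are a known source of discrepancy lower bounds [Kun23]. Fixing a first moment so that one-sided constraints become two-sided is a device from discrete tomography [BDG01]. Lemma 3.5 adapts a halving argument of Stromquist and Woodall [SW85], whose theorem was applied to budgeted matchings in [GRSZ14].

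## 2 Preliminaries

**Notations.** We write $[d]=\{1,\dots,d\}$ and $u_+=\max(u,0)$. Logarithms are in base 2 unless indicated. A ranking $\pi$ gives candidate $i\in[d]$ the position $\pi(i)\in[d]$. A matrix entry is *fractional* if it lies in $(0,1)$.

**Distance metric.** The Spearman footrule is $F(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|$. *Cut $t$* is the boundary between positions $t$ and $t+1$. Equally many candidates cross a cut in each direction, so we can define
$$N_t(\pi,\sigma)=|\{i:\sigma(i)\le t<\pi(i)\}|=|\{i:\pi(i)\le t<\sigma(i)\}|.$$
Counting crossings gives
$$F(\pi,\sigma)=2\sum_tN_t(\pi,\sigma)=2\sum_i(\pi(i)-\sigma(i))_+.\tag{1}$$

**Definition 2.1 (Fair Rank Aggregation).** An instance consists of a list $S$ of $n$ rankings of $[d]$, a partition of $[d]$ into nonempty groups $G_1,\dots,G_g$, numbers $\alpha_a,\beta_a\in[0,1]$, and $k\in[d]$. A ranking is *fair* if, for each $a$, its first $k$ positions hold between $\lfloor\alpha_ak\rfloor$ and $\lceil\beta_ak\rceil$ members of $G_a$. The goal is to minimize $\mathrm{Obj}(\sigma)=\sum_{\pi\in S}F(\pi,\sigma)$ over fair rankings. The minimum is denoted by $\mathrm{OPT}$.

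We assume that $d\ge2$ and that a fair ranking exists. Setting $\alpha_a=\beta_a=q/k$ requires exactly $q$ members of $G_a$ in the top $k$. We then say that $G_a$ has *quota $q$*.

Rankings in $S$ may repeat. When $d$ is large compared with $n$, the copies in our constructions can be made distinct by transposing a different adjacent pair in each (in Section 5, avoiding the two-element groups). This changes every objective value by at most $2n$.

**LP formulation.** Let $w_{ij}=\sum_{\pi\in S}|\pi(i)-j|$. For $x\in[0,1]^{d\times d}$, put
$$w(x)=\sum_{i,j}w_{ij}x_{ij},\qquad D_t(x)=\sum_i\sum_{j\le t}x_{ij}-t\quad(t\in[d]).$$
The *top mass* of a set $X$ of candidates is $\sum_{i\in X}\sum_{j\le k}x_{ij}$.

**Definition 2.2 (Placement).** A matrix $x\in[0,1]^{d\times d}$ is a *placement* if every row sums to 1, the top mass of $[d]$ is $k$, and the top mass of each $G_a$ lies in $[\lfloor\alpha_ak\rfloor,\lceil\beta_ak\rceil]$.

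The LP minimizes $w(x)$ over the placements whose columns also sum to 1, that is, those with $D(x)=0$. Its integral solutions are the fair rankings. We denote its value by $\mathrm{LP}$, so the additive integrality gap is $\mathrm{OPT}-\mathrm{LP}$.

## 3 Rounding the Linear Program

This section proves the upper bounds in Theorems 1.1 and 1.2.

**Theorem 3.1.** *The following hold for every instance.*

*(a) A fair ranking of cost at most $\mathrm{LP}+16nd\lceil\sqrt{2\log d}\,\rceil$ can be computed in deterministic polynomial time.*

*(b) $\mathrm{OPT}\le\mathrm{LP}+16nd\lceil\sqrt{\log(26g)}\,\rceil+18nd$.*

**From a placement to a ranking.** An integral placement may put several candidates in one position. Sorting repairs this.

**Lemma 3.2.** *From an integral placement $y$, one can compute in polynomial time a fair ranking $\sigma$ with $\mathrm{Obj}(\sigma)\le w(y)+n\|D(y)\|_1$.*

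*Proof.* Let $\phi(i)$ be the position of $i$ in $y$, and let $\sigma$ sort the candidates by $\phi$. The sets $\{i:\phi(i)\le t\}$ and $\{i:\sigma(i)\le t\}$ are nested, and their sizes differ by $|D_t(y)|$. Summing over $t$ gives $\sum_i|\sigma(i)-\phi(i)|=\|D(y)\|_1$. The cost bound follows from $|w_{ij}-w_{ij'}|\le n|j-j'|$. Since $D_k(y)=0$, the two sets coincide for $t=k$, so $\sigma$ is fair. ∎

**Description of the algorithm.** Let $x$ be a placement with at most $m$ fractional entries, where $m\ge2$. Put $q=\lceil\sqrt{\log m}\,\rceil$ and $\mu=n/(32q)$. Start with $z=x$. While $z$ has $f>0$ fractional entries, perform the following phase.

1. If $f>32$, sort the fractional entries by column and divide them into $\lceil f/16\rceil$ consecutive *batches* of size at most 16. If $f\le32$, form no batches.
2. Let $P$ be the polytope of placements that agree with $z$ on its integral entries and have the same sum as $z$ on each batch.
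3. Replace $z$ by a vertex $z'$ of $P$ that minimizes the affine function $w(z')+2\mu\langle D(z)-D(x),D(z')\rangle$.

**Analysis of the algorithm.**

**Lemma 3.3.** *The algorithm returns an integral placement $y$ with*
$$w(y)+n\|D(y)-D(x)\|_1\le w(x)+16ndq.$$
*For rational $x$, it runs in polynomial time.*

*Proof.* We first count the phases. Suppose that $f>32$, and let $z'$ have $f'$ fractional entries. Consider perturbations of these entries that preserve the row sums, the batch sums, the total top mass, and the top mass of every group whose top mass is an integer. A small perturbation of this kind is feasible in both directions. As $z'$ is a vertex, the only one is zero.

There are at most $f'/2$ nontrivial row equations. Suppose a group with integral top mass has exactly one fractional row. That row has top mass 0 or 1, so its fractional entries lie on one side of cut $k$, and the group equation is redundant. Every other group with a nontrivial equation contains at least four fractional entries. Hence
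$$f'\le f'/2+f'/4+\lceil f/16\rceil+1,$$
which gives $f'\le f/4+8\le f/2$.

If $f\le32$, the constraints of $P$ place integral bounds on single entries and on sums over two laminar families of entries. One family consists of the rows. The other consists of the top parts of the groups and their union. Such a system is totally unimodular [Sch03, Theorem 41.11], so $z'$ is integral. There are therefore at most $\log m\le q^2$ phases.

In each phase, $|D_t(z')-D_t(z)|\le16$ for all $t$. Indeed, if $f>32$ then at most one batch has entries on both sides of cut $t$, and otherwise at most 16 rows change. Define
$$\Phi(z)=w(z)+\mu\|D(z)-D(x)\|_2^2.$$
Since $z\in P$, expanding the square and using the choice of $z'$ gives
$$\Phi(z')-\Phi(z)\le\mu\|D(z')-D(z)\|_2^2\le256\mu d.$$
Now apply $n|u|\le\mu u^2+n^2/(4\mu)$ to each coordinate:
$$w(y)+n\|D(y)-D(x)\|_1\le\Phi(y)+\frac{n^2d}{4\mu}\le w(x)+256\mu dq^2+\frac{n^2d}{4\mu}=w(x)+16ndq.$$

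Each phase solves one LP. It multiplies the common denominator of the entries by at most a subdeterminant of a 0/1 matrix of polynomial size. Thus all numbers have polynomial length. ∎

**Dependence on the number of groups.** For part (b), we reduce the number of fractional entries to $O(g)$ before rounding. We use the following theorem.

**Theorem 3.4 (Hobby and Rice [HR65]).** *For any $r$ integrable real functions $\varphi_1,\dots,\varphi_r$ on an interval, there is a $\pm1$-valued step function $\chi$ with at most $r$ sign changes such that $\int\chi\varphi_a=0$ for all $a$.*

**Lemma 3.5.** *Let $\theta\in[0,1]^m$ satisfy $\theta_s\ne\theta_{s+1}$ for at most $p$ indices $s$, and fix $r$ linear forms on $\mathbb R^m$. There is $z\in[0,1]^m$ on which the forms take the same values as on $\theta$, such that $z$ has at most $p+2r$ fractional coordinates and $\sum_s|z_{s+1}-z_s|\le p+2r$.*

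*Proof.* Regard $\theta$ as a step function $f$ on $[0,m]$, and the forms as integrals against step functions $\varphi_a$, all constant on the unit intervals. The *variation* of a step function is the sum of the absolute values of its jumps. For $f$ it is at most $p$. It suffices to find a 0/1 step function with the same $r$ integrals and at most $p+2r$ jumps, because its averages over the unit intervals then form the required $z$.

Suppose first that all values of $f$ are multiples of $2^{-b}$, where $b\ge1$. Let $O$ be the set on which $2^bf$ is odd. Apply Theorem 3.4 to the functions $\varphi_a\mathbf 1_O$, and put
$$f^\pm=f\pm2^{-b}\chi\mathbf 1_O.$$
Both functions have the same $r$ integrals as $f$, and their values are multiples of $2^{1-b}$ in $[0,1]$.

Where $f$ has a jump $J\ne0$, the perturbation has a jump $J'$ with $|J'|\le|J|$. To see this, note that $|J'|\le2^{-b}$ unless both sides lie in $O$. In that case $|J'|\le2^{1-b}$, and $J$ is a multiple of $2^{1-b}$. Thus $|J+J'|$ and $|J-J'|$ have average $|J|$. Elsewhere, $f^\pm$ has at most $r$ jumps, each of size $2^{1-b}$. So for one of the two signs, the variation grows by at most $r2^{1-b}$. Repeating this for $b-1,\dots,1$ gives a 0/1 function of variation at most $p+2r$.

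For general $f$, apply this to $2^{-b}\lfloor2^bf\rfloor$ and let $b\to\infty$. Along a subsequence, the initial value and the number of jumps are constant and the jump locations converge. The limit has the required properties. ∎

**Lemma 3.6.** *There is a placement $x'$ with at most $26g$ fractional entries, $w(x')=\mathrm{LP}$, and $\|D(x')\|_1\le18d$.*

*Proof.* Let $x$ be an optimal vertex of the LP. Its fractional entries form a bipartite graph $(V,E)$ between candidates and positions. We omit isolated vertices, so all degrees are at least 2. Let $\kappa$ be the number of components.

The perturbations on $E$ with zero row and column sums form a space of dimension $|E|-|V|+\kappa$. As $x$ is a vertex, no nonzero such perturbation preserves all $g$ top masses. Hence $|E|-|V|+\kappa\le g$. It follows that $\kappa\le g$, and that the vertices of degree at least 3 have total degree at most
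$$3\sum_{v\in V}(\deg v-2)\le6g.$$
So $E$ splits into at most $4g$ *threads*, meaning paths, possibly closed, whose interior vertices have degree 2. At most $3g$ threads join vertices of degree at least 3. At most $g$ are cycle components, which we start at a position.

List the candidates of degree 2 as $i_1,\dots,i_m$, thread by thread and in order along each thread. Let $u_s$ and $v_s$ be the positions before and after $i_s$, and put $\theta_s=x_{i_sv_s}$. If $i_s$ and $i_{s+1}$ lie on the same thread, then $v_s=u_{s+1}$, and the sum of this column gives $\theta_s=\theta_{s+1}$.

For $z\in[0,1]^m$, obtain $x(z)$ from $x$ by giving $i_s$ mass $z_s$ at $v_s$ and mass $1-z_s$ at $u_s$. Apply Lemma 3.5 with $p=4g$ and $r=2g+1\le3g$ to preserve the following affine functions of $z$:

- the cost $w(x(z))$;
- the top masses of the $g$ groups;
- the values $D_{t_a}(x(z))$, where $t_a=\lfloor ad/g\rfloor$ and $a\in[g]$.

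Then $x'=x(z)$ is a placement of cost $\mathrm{LP}$ with at most $6g+2\cdot10g$ fractional entries.

The column sums of $x'$ differ from 1 by the vector $\sum_s(z_s-\theta_s)(e_{v_s}-e_{u_s})$. Summing by parts along each thread bounds its $\ell_1$ norm by $\sum_s|z_{s+1}-z_s|+2\cdot4g\le18g$.

Put $t_0=0$. We have $D_{t_a}(x')=0$ for $a\in[g]$. For each of the at most $d/g$ indices $t$ strictly between $t_{a-1}$ and $t_a$, the value $|D_t(x')|$ is at most the total absolute column error in $(t_{a-1},t_a]$. Hence $\|D(x')\|_1\le(d/g)\cdot18g$. ∎

*Proof of Theorem 3.1.* For (a), apply Lemma 3.3 with $m=d^2$ to an optimal LP solution, and then apply Lemma 3.2. For (b), do the same with $m=26g$, starting from the placement of Lemma 3.6. ∎

## 4 Hardness Results and the Integrality Gap

We now show that both parts of Theorem 3.1 are tight.

**Theorem 4.1.** *There are absolute constants $\delta>0$ and $g_0$ for which the following hold.*

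*(a) Consider instances with two rankings $\pi_1,\pi_2$, with $k=d/2$, and with all groups of size two and quota one. It is NP-hard to distinguish $\mathrm{OPT}=F(\pi_1,\pi_2)$ from $\mathrm{OPT}>F(\pi_1,\pi_2)+\delta d\sqrt{\log d}$.*

*(b) For every fixed $n\ge2$, with the number of groups part of the input, it is NP-hard to find a fair ranking of cost at most $\mathrm{OPT}+\delta nd\sqrt{\log d}$.*

*(c) For all $n\ge2$ and $g_0\le g\le d$, some instance with $n$ rankings, $d$ candidates and at most $g$ groups has $\mathrm{OPT}-\mathrm{LP}\ge\delta nd\sqrt{\log g}$.*

We reduce from *2-2 set splitting*. An instance consists of four-element sets $A_1,\dots,A_M$. An assignment of signs $\pm1$ to the elements *satisfies* a set if its four signs sum to zero. The instance is *satisfiable* if some assignment satisfies all sets. It is *$\gamma$-unsatisfiable* if every assignment fails on at least $\gamma M$ sets.

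**Theorem 4.2 ([SZ22, Lemma 3.2], building on [Gur04]).** *For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable instances of 2-2 set splitting from $\gamma$-unsatisfiable ones, even when each element lies in at most three sets.*

The reduction passes through an intermediate problem.

**Definition 4.3 (Switch System).** There are $2T$ *sites*. Sites $1,\dots,T$ are *left* and the others are *right*. An *option* is a pair $(\ell,r)$ of a left site and a right site. A *switch* consists of two options $(\ell^+,r^+)$ and $(\ell^-,r^-)$ with
$$\ell^++r^+=\ell^-+r^-.\tag{2}$$
Its vector is $e_{\ell^+}+e_{r^+}-e_{\ell^-}-e_{r^-}\in\mathbb Z^{2T}$. A *switch system* $\mathcal W$ is a list of switches in which each site occurs in 0, 2 or 4 options.

A *signing* $\xi$ gives each switch a sign. The option with that sign is *chosen*, and the other is *unchosen*. Let $v_\xi$ be the signed sum of the switch vectors. Thus $v_\xi(s)$ is the number of chosen options at site $s$ minus the number of unchosen ones. Define
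$$H_\xi(s)=\sum_{s'\le s}v_\xi(s'),\qquad\mathrm{disc}(\mathcal W)=\min_\xi\|H_\xi\|_1.$$
The coordinates of $v_\xi$ sum to zero, and (2) gives $\sum_sH_\xi(s)=0$. Therefore
$$\sum_s(-H_\xi(s))_+=\tfrac12\|H_\xi\|_1.\tag{3}$$

**From switches to two rankings.**

**Lemma 4.4.** *From a switch system $\mathcal W$ on $2T$ sites, one can construct in polynomial time an instance of the form in Theorem 4.1(a), with $d=12T$, such that*
$$\mathrm{LP}=F(\pi_1,\pi_2)\quad\text{and}\quad\mathrm{OPT}\ge F(\pi_1,\pi_2)+\tfrac12\mathrm{disc}(\mathcal W).$$
*If $\mathrm{disc}(\mathcal W)=0$, then $\mathrm{OPT}=F(\pi_1,\pi_2)$.*

*Proof.* Add switches with two identical options until every site occurs in exactly four options. This is possible because all deficits are even and the two sides have the same total deficit. It does not change $\mathrm{disc}(\mathcal W)$. The $4T$ options now form a 4-regular bipartite multigraph on the sites. Decompose it into four perfect matchings, and color two of them red and two blue.

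The candidates are the options, together with two pairs $P_s,P'_s$ of *helpers* for each site $s$. Put $k=6T$. Site $s$ owns positions $6s-5,\dots,6s$. We divide these into consecutive *outer*, *middle* and *inner* pairs, with the inner pair nearest to cut $k$. The two rankings fill them as follows.

| | outer | middle, if $s$ is left | middle, if $s$ is right | inner |
|---|---|---|---|---|
| $\pi_1$ | $P_s$ | red options at $s$ | blue options at $s$ | $P'_s$ |
| $\pi_2$ | $P'_s$ | blue options at $s$ | red options at $s$ | $P_s$ |

The two options of each switch form a group. The remaining groups pair the left helpers with the right helpers arbitrarily. All quotas are one.

The *span* $J_i$ of candidate $i$ is the interval with endpoints $\pi_1(i)$ and $\pi_2(i)$. Then
$$w_{ij}=|\pi_1(i)-\pi_2(i)|+2\,\mathrm{dist}(j,J_i).\tag{4}$$
So every LP solution costs at least $F(\pi_1,\pi_2)$, with equality if all mass lies within spans.

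*Upper bounds.* Keep $P_s$ where $\pi_1$ puts it, and put $P'_s$ in the middle pair. The span of an option contains the four inner positions of its two sites. Giving it mass $1/4$ on each of them yields a feasible LP solution of cost $F(\pi_1,\pi_2)$.

If $H_\xi=0$, every site has two chosen and two unchosen options. In that case, put each chosen option in an inner position of its left site, and each unchosen option in an inner position of its right site. This is a fair ranking of cost $F(\pi_1,\pi_2)$.

*Lower bound.* Let $\sigma$ be fair, and let $\xi$ choose the options that $\sigma$ puts in the top $k$. We claim that cut $6s$ separates $\sigma(i)$ from $J_i$ for at least $-H_\xi(s)/2$ candidates $i$.

Suppose $s$ is left. There are $2s+H_\xi(s)/2$ chosen options with left site at most $s$. Including helpers, at most $6s+H_\xi(s)/2$ of the top $k$ candidates have a span meeting $[1,6s]$. All $6s$ of these positions hold top-$k$ candidates, which gives the claim.

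Suppose $s$ is right. There are $2(2T-s)+H_\xi(s)/2$ unchosen options with right site greater than $s$. So at most $d-6s+H_\xi(s)/2$ candidates outside the top $k$ have a span meeting $[6s+1,d]$. The claim follows in the same way.

The distance from $\sigma(i)$ to $J_i$ is the number of cuts separating them. By (3) and (4),
$$\mathrm{Obj}(\sigma)-F(\pi_1,\pi_2)\ge\sum_s(-H_\xi(s))_+\ge\tfrac12\mathrm{disc}(\mathcal W).\qquad∎$$

The next lemma extends the construction to other values of $n$ and $d$.

**Lemma 4.5.** *Let $\mathcal W$ have $2T$ sites, and let $n\ge2$ and $d\ge24T$. In time $\mathrm{poly}(n,d)$ one can construct a number $C$ and an instance with $n$ rankings, $d$ candidates and $6T+2$ groups such that*
$$\mathrm{LP}\le C+d\quad\text{and}\quad\mathrm{OPT}\ge C+\frac{nd}{168T}\,\mathrm{disc}(\mathcal W).$$
*If $\mathrm{disc}(\mathcal W)=0$, then $\mathrm{OPT}\le C+d$.*

*Proof.* Put $\lambda=\lfloor d/(4T)\rfloor-5\ge d/(28T)$ and $k_0=(\lambda+5)T$. Modify the instance of Lemma 4.4 by adding *fixed* candidates, each with the same position in $\pi_1$ and $\pi_2$:

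1. Insert $\lambda-1$ of them after each site. Each side now occupies $k_0$ positions. Let $O$ be the set of the $2k_0$ candidates present so far.
2. Between the two sides, insert a block $U$ followed by a block $V$, each of size $k_0$.
3. Append $d-4k_0$ candidates at the end.

Set $k=2k_0$. The fixed candidates in the first $k$ positions form a group whose quota is its size. The other fixed candidates form a group of quota zero.

The two solutions constructed in Lemma 4.4 extend by leaving the fixed candidates in place, and they still cost $F(\pi_1,\pi_2)$. In the lower bound, a fixed candidate adds one position and one span on the same side of any cut. The count for site $s$ therefore applies to each of the $\lambda$ consecutive cuts that start at the end of that site. So every fair $\sigma$ satisfies
$$F(\pi_1,\sigma)+F(\pi_2,\sigma)\ge F(\pi_1,\pi_2)+\tfrac\lambda2\,\mathrm{disc}(\mathcal W).$$
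Take $\lfloor n/2\rfloor\ge n/3$ copies of each ranking. For even $n$, this proves the lemma with $C=\lfloor n/2\rfloor F(\pi_1,\pi_2)$.

For odd $n$, add a ranking $\rho$ that lists $V$, then $O$, then $U$, then the appended candidates in their positions. Order $O$ so that the members of each of the $6T$ original groups are adjacent. The cost of a feasible LP solution $x$ against $\rho$ is at least
$$\sum_i\sum_{j\le k}(\rho(i)-j)x_{ij}+\sum_i\sum_{j>k}(j-\rho(i))x_{ij}=\text{const}+2\sum_i\rho(i)\sum_{j\le k}x_{ij}.$$
By the quotas and the adjacency, this expression lies in $[C',C'+12T]$ for an easily computed $C'$. For the two constructed solutions it equals the cost against $\rho$, because every term on the left is nonnegative on their supports. Adding $C'$ to $C$ completes the proof. ∎

**From set splitting to switches.** The following lemma is the main step.

**Lemma 4.6.** *Take $h\ge1$ and a set-splitting instance with $M$ sets, in which each element lies in between one and four sets. In time $\mathrm{poly}(M,4^h)$ one can construct a switch system $\mathcal W$ with $M4^h\le T\le10M4^h$ such that:*

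- *if the instance is satisfiable, then $\mathrm{disc}(\mathcal W)=0$;*
- *if it is $\gamma$-unsatisfiable, then $\mathrm{disc}(\mathcal W)\ge\gamma^{3/2}T\sqrt h/400$.*

*Proof.* *Sites.* Let $j(i,1),\dots,j(i,b_i)$ be the indices of the sets containing element $i$. Form a list of *cells* that contains consecutive cells $c_{i,0},\dots,c_{i,b_i}$ for each element $i$, and consecutive cells $p_j,p'_j$ for each set $A_j$. There are between $M$ and $10M$ cells.

Put $Q=4^h$. In the order of the list, give each cell $c$ a run of $Q$ consecutive left sites $L(c,t)$, for $0\le t<Q$. Define right sites $R(c,t)$ in the same way. We identify a site with its unit vector.

*Switches.* A *node* is an interval $I=[a4^u,(a+1)4^u)\subseteq[0,Q)$, with $a$ an integer and $u\in[h]$. Let $t_1<t_2<t_3$ be the points that divide $I$ into quarters. Each $t\in[Q-1]$ is such a point for exactly one node.

For every node we create two kinds of switches. In each vector below, the two positive terms form one option and the two negative terms form the other.

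- For each element $i$ and each $c\in\{c_{i,0},c_{i,b_i}\}$, create the *wave*
$$L(c,t_1)-L(c,t_2)-R(c,t_2)+R(c,t_3).$$
- For each element $i$, each $u\in[b_i]$, and each triple $(X,Y,t)$ among
$$(L,R,t_1),\quad(L,R,t_2),\quad(R,L,t_2),\quad(R,L,t_3),\tag{5}$$
create the *link*
$$X(c_{i,u},t)-X(c_{i,u-1},t)+Y(p_j,t)-Y(p'_j,t),\qquad j=j(i,u).$$

Waves satisfy (2) because $t_1+t_3=2t_2$. Links satisfy it because consecutive cells are $Q$ sites apart. A used site of an element cell occurs in two links, or in one link and one wave. A used site of a set cell occurs in four links. So this is a switch system.

*Completeness.* Let $(x_i)$ be a satisfying assignment. At every node, give the wave at $c_{i,0}$ the sign $x_i$, and the wave at $c_{i,b_i}$ the sign $-x_i$. Let $\varepsilon$ be $+1,-1,-1,+1$ for the four triples in (5), respectively, and give the links of element $i$ the sign $\varepsilon x_i$.

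Fix a triple. The links of $i$ telescope on the element cells to
$$\varepsilon x_i\big(X(c_{i,b_i},t)-X(c_{i,0},t)\big),$$
which cancels the corresponding terms of the two waves. On the cells of $A_j$, the links leave the coefficients $\pm\varepsilon\sum_{i\in A_j}x_i=0$. Hence $v_\xi=0$.

*Soundness.* Fix any signing $\xi$. We form sums of values of $H_\xi$ whose increments do not depend on the links. For $j\in[M]$, let $K_j$ consist of $p_j$ and, for each pair $(i,u)$ with $j(i,u)=j$, the cells $c_{i,0},\dots,c_{i,u-1}$. Put
$$Z_j(t)=\sum_{c\in K_j}\big(H_\xi(L(c,t))+H_\xi(R(c,t))\big).$$
Each cell belongs to at most four of the sets $K_j$, so
$$\sum_j\sum_t|Z_j(t)|\le4\|H_\xi\|_1.\tag{6}$$

For $t\ge1$, the increment $Z_j(t)-Z_j(t-1)$ is the sum of $v_\xi$ over the sites $L(c,t)$ and $R(c,t)$ with $c\in K_j$. Consider a link indexed by $(i,u)$.

- If $j(i,u)=j$, its cells in $K_j$ are $c_{i,u-1}$ and $p_j$, and their terms cancel.
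- Otherwise, $K_j$ contains neither of its set cells, and it contains both or neither of its element cells.

In both cases the link contributes zero. The waves whose cell lies in $K_j$ are those at $c_{i,0}$ with $i\in A_j$. Each contributes its sign times $1,-2,1$ at $t_1,t_2,t_3$.

Let $x_i^I$ be the sign of the wave at $c_{i,0}$ for node $I$, and put $\psi_I=\mathbf 1_{[t_1,t_2)}-\mathbf 1_{[t_2,t_3)}$. We have shown that
$$Z_j(t)=Z_j(0)+\Psi_j(t),\qquad\text{where}\quad\Psi_j=\sum_Ia_{I,j}\psi_I,\quad a_{I,j}=\sum_{i\in A_j}x_i^I.$$
We always have $|a_{I,j}|\le4$. For each $I$, the signs $x^I$ form an assignment, so $|a_{I,j}|\ge2$ for at least $\gamma M$ values of $j$.

Choose $j$ and $t$ independently and uniformly. Reveal $j$, and then reveal the $h$ base-4 digits of $t$, most significant first. Before the $u$-th digit, we know a node $I$ that contains $t$. That digit determines the term $\Delta_u=a_{I,j}\psi_I(t)$. Given the past, $\Delta_u$ is uniform on the list $0,a_{I,j},-a_{I,j},0$. Its odd conditional moments vanish, and its second and fourth conditional moments are at most 8 and 128. Also $\mathbb E\Delta_u^2\ge2\gamma$, since $I$ is independent of $j$.

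Expanding $\Psi=\Psi_j(t)=\sum_u\Delta_u$ one term at a time gives
$$\mathbb E\Psi^2\ge2\gamma h,\qquad\mathbb E\Psi^4\le\sum_{u=1}^h\big(6\cdot8\cdot8(u-1)+128\big)\le192h^2.$$
By Hölder's inequality,
$$\mathbb E|\Psi|\ge\frac{(\mathbb E\Psi^2)^{3/2}}{(\mathbb E\Psi^4)^{1/2}}\ge\frac{\gamma^{3/2}\sqrt h}{5}.$$
Each $\Psi_j$ has mean zero over $t$. Hence $\Psi_j=Z_j-\mathbb E_tZ_j$, and so $\mathbb E_t|\Psi_j|\le2\,\mathbb E_t|Z_j|$. Together with (6), this gives
$$\|H_\xi\|_1\ge\frac{\gamma^{3/2}MQ\sqrt h}{40}\ge\frac{\gamma^{3/2}T\sqrt h}{400}.\qquad∎$$

*Proof of Theorem 4.1.* For (a) and (b), take an instance from Theorem 4.2 and delete its unused elements. We may assume that $M$ exceeds any given constant. Apply Lemma 4.6 with $h=\lceil\log_4(10M)\rceil$. Then $T=O(M^2)$ and $T\le16^h$. So it is NP-hard to distinguish $\mathrm{disc}(\mathcal W)=0$ from $\mathrm{disc}(\mathcal W)=\Omega(T\sqrt{\log T})$.

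Lemma 4.4 now gives (a). Lemma 4.5 with $d=24T$ shows that it is NP-hard to distinguish $\mathrm{OPT}\le C+d$ from $\mathrm{OPT}\ge C+\Omega(nd\sqrt{\log d})$, which gives (b).

For (c), take all five four-element subsets of $[5]$. An assignment satisfying them all would have $x_i=\sum_{i'}x_{i'}$ for each $i$. It would thus be constant and satisfy none. So this instance is $\frac15$-unsatisfiable. Its switch system has 35 cells, so $T=35\cdot4^h$.

Choose the largest $h$ with $24T\le g$. Then $h=\Omega(\log g)$ and $6T+2\le g$. Lemmas 4.5 and 4.6 give
$$\mathrm{OPT}-\mathrm{LP}\ge\Omega(nd\sqrt h)-d,$$
which proves (c) once $g_0$ is large enough. ∎

## 5 Tight Ratios for the Two-Step Algorithms

Algorithm 1 of [CMSY26], which we call TopFirst, selects a fair top-$k$ list $\tau$ minimizing $\sum_{\pi\in S}\sum_{i\text{ in }\tau}(\pi(i)-\tau(i))_+$. It then returns a cheapest full ranking that extends $\tau$. Their Algorithm 2, BottomFirst, is the mirror image and fills the last $d-k$ positions first. Their Algorithm 3 returns the better of the two outputs.

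**Theorem 5.1.** *The supremum of $\mathrm{Obj}/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$ is 2 for TopFirst, 2 for BottomFirst, and $3/2$ for the better of the two. This holds for every tie-breaking rule.*

The upper bound refines the completion argument of [CMSY26]. The point is that the errors of the two algorithms can be charged to disjoint sets of cuts.

**Lemma 5.2.** *The outputs $\sigma_1$ of TopFirst and $\sigma_2$ of BottomFirst satisfy $\mathrm{Obj}(\sigma_1)+\mathrm{Obj}(\sigma_2)\le3\,\mathrm{OPT}$.*

*Proof.* Let $\sigma^*$ be optimal, and let $X$ and $X^*$ be the top-$k$ sets of $\sigma_1$ and $\sigma^*$. Define
$$E_1=\sum_{\pi\in S}\sum_{i\in X^*}(\pi(i)-k-1)_+,\qquad E_2=\sum_{\pi\in S}\sum_{i\notin X^*}(k-\pi(i))_+.$$
Measure cost by the last expression in (1). The list selected by TopFirst costs at most as much as the top $k$ of $\sigma^*$. One extension of this list keeps the candidates outside $X\cup X^*$ where $\sigma^*$ has them, and puts $X^*\setminus X$ in the free positions. These positions are at least $k+1$, so the latter candidates cost at most $2E_1$. Thus $\mathrm{Obj}(\sigma_1)\le\mathrm{OPT}+2E_1$. By symmetry, $\mathrm{Obj}(\sigma_2)\le\mathrm{OPT}+2E_2$.

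The two definitions of $N_t$ give
$$E_1\le\sum_{\pi\in S}\sum_{t>k}N_t(\pi,\sigma^*),\qquad E_2\le\sum_{\pi\in S}\sum_{t<k}N_t(\pi,\sigma^*).$$
By (1), $2E_1+2E_2\le\mathrm{OPT}$. ∎

*Proof of Theorem 5.1.* Both outputs are fair and so cost at least $\mathrm{OPT}$. Lemma 5.2 therefore gives all three upper bounds. For the lower bounds, take $n\ge2$, $q\ge3$ and $m=nq$.

*One algorithm.* Let $\pi$ rank $m$ candidates, with $a$ first and $b$ in position $q$. Obtain $\pi'$ by moving $a$ to the end and shifting the others up. The input consists of $n-1$ copies of $\pi$ and one of $\pi'$. Let $k=1$. Give $\{a,b\}$ quota one, and give the group of all other candidates quota zero. Then $\mathrm{OPT}\le\mathrm{Obj}(\pi)=2(m-1)$.

In the first step of TopFirst, $a$ costs $m-1$, while $b$ costs at most $n(q-1)<m-1$. So $b$ is selected. At each of the cuts $1,\dots,q-2$, candidate $b$ makes $N_t\ge1$ for all $n$ inputs. At every other cut, the prefix sets of $\pi$ and $\pi'$ differ, so $N_t\ge1$ for some input. By (1), the output costs at least
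$$2(m-1)+2(n-1)(q-2).$$
As $q\to\infty$, the resulting lower bound on the ratio tends to $2-1/n$. The reversed instance gives the same bound for BottomFirst.

*Both algorithms.* Precede each input above by its own reversal on a primed copy of the candidates. Set $d=2m$ and $k=m$. The groups $\{a,b\}$ and $\{a',b'\}$ have quota one. The other primed candidates form a group of quota $m-2$, and the other unprimed candidates form a group of quota zero. Transposing the adjacent candidates $a'$ and $a$ in the ranking built from $\pi$ makes it fair. Hence $\mathrm{OPT}\le4(m-1)+2n$.

In a position $j\le m$, the first step of TopFirst charges $n(m+1-j)+m-1$ for $a$, and at most $n(m+1-j)+m-n$ for $b$. So it again selects $b$. All $n$ inputs now have $N_t\ge1$ at the cuts $m+1,\dots,m+q-2$. Some input has $N_t\ge1$ at every cut other than $m$. The output therefore costs at least
$$4(m-1)+2(n-1)(q-2).$$
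The instance is invariant under reversal combined with exchanging the two copies, so the same bound holds for BottomFirst. As $q\to\infty$, the lower bound on the ratio tends to $3/2-1/(2n)$. Letting $n\to\infty$ in both examples completes the proof. ∎

## 6 Conclusion and Future Work

The LP that is exact for fair top-$k$ lists loses $\Theta(nd\sqrt{\log g})$ in the worst case on full rankings, for $n\ge2$ and large $g$. When the number of groups is unrestricted, rounding it gives the best worst-case additive error possible in polynomial time, up to a constant factor and assuming P $\ne$ NP. Two input rankings already suffice for this hardness.

We do not know whether error $O(nd\sqrt{\log g})$ can be achieved in polynomial time when $g$ is unbounded but $d^{o(1)}$. The only nonconstructive step of our proof is Lemma 3.5. It would also be interesting to determine the integrality gap for the $k$-fair top-$k'$ problem of [CMSY26] as $k'$ grows from $k$ to $d$.
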